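\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}

\newtheorem{LL}{Lemma}
\newtheorem{TT}{Theorem}
\newtheorem{PP}{Proposition}

\newcommand{\eof}{\hspace*{\fill}$\Box$\par\medskip}
\newcommand{\dH}{d_{\mathrm H}}
\newcommand{\RLP}{R_{\mathrm{LP}}}
\newcommand{\MLP}{M_{\mathrm{LP}}}
\newcommand{\C}{\mathcal C}
\newcommand{\D}{\mathcal D}
\newcommand{\A}{\mathcal A}
\newcommand{\E}{\mathbf E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\ve}{\varepsilon}
\newcommand{\ol}{\overline}
\newcommand{\real}{\mathop{\mathrm{Re}}}
\newcommand{\imag}{\mathop{\mathrm{Im}}}

\begin{document}

\title{\Large\bf At every fixed relative distance, $q$-ary codes fall
exponentially short of the Delsarte bound when $q$ is large}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\footnotesize
Let $R_q(\delta)$ be the largest asymptotic rate of codes, linear or not,
with relative Hamming distance $\delta$ over an alphabet of $q$ symbols.
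Liang used codes from number fields to prove that the gap
$1-\delta-R_q(\delta)$ to the Singleton bound is $O(q^{-1/6}\log\log q)$,
and compared this with the lower bound $\delta/(q-1)$ for the gap due to
Plotkin. Plotkin's bound is one consequence of Delsarte's linear program.
We write $\RLP(\delta,q)$ for the rate of the optimum of that program.

We prove a lower bound for the gap which is stronger than every bound that
Delsarte's program can give. For each $\ve\in(0,\frac12)$ and every
sufficiently large integer $q$, we have $R_q(\delta)<\RLP(\delta,q)$
throughout $\ve\le\delta\le1-\ve$. At $\delta=1/2$ this holds for all
$q\ge16$. The two rates are separated by an explicit linear function of
$\delta$, equal to
\[
 1-\delta-\frac{2\delta}{q}-\frac{1-2\delta}{q\log q}+O(q^{-2}).
\]
The further saving below this function is positive but is not computed.
It comes from a linear inequality for distance distributions which holds
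for all sufficiently long codes and does not follow from Delsarte's
inequalities.
\end{abstract}

\section{Introduction}

Let $q\ge2$ be an integer and $\Z_q=\{0,1,\dots,q-1\}$. A code of length $n$
is a nonempty set $\C\subseteq\Z_q^n$, and $\dH$ denotes Hamming distance.
For $0<\delta<1$, let $\alpha_q(n,\delta n)$ be the largest size of a code
whose distinct words are at distance at least $\delta n$, and put
\[
 R_q(\delta)=\limsup_{n\to\infty}\frac1n\log_q\alpha_q(n,\delta n).
\]
The Singleton bound says that the gap $1-\delta-R_q(\delta)$ is nonnegative.
We are concerned with this gap when $\delta$ is fixed and $q$ is large.
Logarithms without a base are natural.

The Gilbert--Varshamov bound makes the gap $O(1/\log q)$. When $q$ is the
square of a prime, the codes of Tsfasman, Vl\u{a}du\c{t} and Zink \cite{TVZ}
reduce it to at most $1/(\sqrt q-1)$. Liang \cite{Liang} treated arbitrary
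integers $q$ by means of Lenstra codes and class field towers, and obtained
$O(q^{-1/6}\log\log q)$. To measure the room that remains, he introduced
\[
 \eta(\delta)=\liminf_{q\to\infty}\frac{-\log(1-\delta-R_q(\delta))}{\log q}
\]
and proved $1/6\le\eta(\delta)\le1$. The second inequality comes from the
Plotkin bound, by which the gap is at least $\delta/(q-1)$ for
$\delta<1-1/q$.

The main source of lower bounds for the gap is the linear program of
Delsarte \cite{Delsarte}. Define the Krawtchouk numbers by
\[
 \sum_{j=0}^nK_j(w)z^j=(1+(q-1)z)^{n-w}(1-z)^w .
\]
The distance distribution
$A_w=|\C|^{-1}|\{(x,y)\in\C^2:\dH(x,y)=w\}|$ of a code with minimum distance
at least $\delta n$ satisfies
\begin{equation}\label{eq:LP}
 \begin{gathered}
 A_0=1,\qquad A_w\ge0,\qquad A_w=0\quad(0<w<\delta n),\\
 \sum_wA_wK_j(w)\ge0\quad(0\le j\le n).
 \end{gathered}
\end{equation}
Let $\MLP(n)$ be the maximum of $\sum_wA_w$ over the real solutions of
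(\ref{eq:LP}). Then
\[
 R_q(\delta)\le\RLP(\delta,q):=\limsup_{n\to\infty}\frac1n\log_q\MLP(n).
\]

The Plotkin bound and the first bound of McEliece, Rodemich, Rumsey and
Welch \cite{MRRW} both follow from (\ref{eq:LP}). For large $q$, the latter
combined with shortening gives Aaltonen's straight line
$R_q(\delta)\le1-\delta\frac q{q-2}\log_q(q-1)$ (see \cite{Aal,LL}). Thus the
gap is at least $(2\delta+o(1))/q$. Further nonbinary bounds are due to
Laihonen and Litsyn \cite{LL} and to Ben-Haim and Litsyn \cite{BHL}.
Alrabiah and Guruswami \cite{AG} recently improved the binary bounds of
\cite{MRRW} with classical--quantum channels, and described a $q$-ary form of
their method.

The limits of the linear program have also been studied. Samorodnitsky
\cite{Sam} showed that the binary program cannot reach the
Gilbert--Varshamov bound. The exponent of the analogous program for sphere
packings was found in \cite{OAI}, and Salmon \cite{Sal1,Sal2} determined the
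exponents of the binary and spherical programs. Semidefinite programming
does better than (\ref{eq:LP}) at many small lengths \cite{GST}. We know of
no published result, however, which gives $R_q(\delta)<\RLP(\delta,q)$.

\subsection{Main results}

For $q\ge5$, let $b\in(0,1)$ be the solution of $b+b^{-1}=q-2$, and put
\begin{equation}\label{eq:c}
 c(\delta,q)=\log(1+b)+
 \left(\frac{1+b}{1-b}\,\delta-2\sum_{k\ge1}\frac{b^{2k}}{1+b^k}\right)
 \log\frac1b .
\end{equation}

\begin{TT}\label{thm:main}
Let $q\ge10$ be an integer, and let $\delta\in(0,1)$ satisfy
\begin{equation}\label{eq:range}
 \log3<c(\delta,q)<\log(q/3).
\end{equation}
Then
\begin{equation}\label{eq:main}
 R_q(\delta)<1-\frac{c(\delta,q)}{\log q}\le\RLP(\delta,q).
\end{equation}
\end{TT}

The codes need not be linear, and $q$ need not be a prime power. As
$q\to\infty$, the ratio $c(\delta,q)/\log q$ tends to $\delta$ uniformly.
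Hence, for each $\ve\in(0,\frac12)$, condition (\ref{eq:range}) holds on all
of $[\ve,1-\ve]$ once $q$ is large in terms of $\ve$. At $\delta=1/2$ a small
alphabet is already enough.

\begin{TT}\label{thm:half}
If $q\ge16$, then $R_q(1/2)<\RLP(1/2,q)$.
\end{TT}

For the gap to the Singleton bound we obtain the following.

\begin{TT}\label{thm:gap}
There is an absolute constant $C$ such that, for every $\delta\in(0,1)$ and
all integers $q$ that are large in terms of $\delta$,
\begin{align*}
 1-\delta-R_q(\delta)&>\frac{2\delta}q+\frac{1-2\delta}{q\log q}-\frac C{q^2},\\
 1-\delta-\RLP(\delta,q)&\le\frac{2\delta}q+\frac{1-2\delta}{q\log q}+\frac C{q^2}.
\end{align*}
\end{TT}

The first inequality limits every possible improvement of the construction
in \cite{Liang}. The second shows that Delsarte's program cannot prove
$\eta(\delta)<1$. We do not prove $\eta(\delta)<1$ either. The saving that
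our argument gives in the strict inequality of (\ref{eq:main}) is very small,
and we do not compute it.

The idea is as follows. For a code attaining the middle term of
(\ref{eq:main}), the distance distribution would have to oscillate at
distances somewhat above $\delta n$. Under (\ref{eq:range}) we can shorten
the code until these become the typical distances, while its rate stays
positive and its words stay well spread. We show that the distance between
two random words of a well spread code cannot oscillate at an irrational
frequency.

Section~\ref{sec:annulus} derives (\ref{eq:c}) from a Dirichlet problem and
proves the second inequality of (\ref{eq:main}). Section~\ref{sec:poly}
constructs test polynomials and bounds the solutions of (\ref{eq:LP}).
Section~\ref{sec:sum} contains the inequality that goes beyond (\ref{eq:LP}).
The three theorems are proved in Sections~\ref{sec:proof}
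and~\ref{sec:rest}.

\section{Delsarte's program and an annulus}\label{sec:annulus}

In Sections~\ref{sec:annulus}, \ref{sec:poly} and~\ref{sec:proof}, $q$ and
$\delta$ are fixed as in Theorem~\ref{thm:main}. We write
\[
 c=c(\delta,q),\qquad c^*=\log q-c,\qquad p=1-\frac1q,\qquad
 z^*=\frac{1-z}{1+(q-1)z}.
\]
Both $c$ and $c^*$ lie in $(\log3,\log(q/3))$, and $z\mapsto z^*$ is an
involution.

The {\em transform} in degree $n$ of a polynomial $F=\sum_{w=0}^nf_wz^w$ is
\[
 \hat F(z)=(1+(q-1)z)^nF(z^*)=\sum_{j=0}^n\hat f_jz^j .
\]
Transforms multiply when the degrees are added. In degree one, $z$ has
transform $1-z$, and $1-z$ has transform $qz$. We have $\hat F(0)=F(1)$,
$\hat F(1)=q^nF(0)$, and
\begin{equation}\label{eq:inverse}
 F(z)=q^{-n}\sum_j\hat f_j\,(1+(q-1)z)^{n-j}(1-z)^j .
\end{equation}

For a solution of (\ref{eq:LP}), put
\[
 g(w)=\frac{A_w}{\binom nw(q-1)^w},\qquad \hat g(j)=\sum_wg(w)K_w(j).
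\]
The reciprocity law $K_j(0)K_w(j)=K_w(0)K_j(w)$ shows that $\hat g(j)\ge0$
and $\hat g(0)=\sum_wA_w$. From (\ref{eq:inverse}) we get
\begin{equation}\label{eq:pair}
 \sum_wf_wg(w)=q^{-n}\sum_j\hat f_j\hat g(j).
\end{equation}
In this notation, linear programming duality says that $\MLP(n)$ is the
minimum of $q^nF(0)$ over real polynomials $F$ of degree at most $n$ with
\begin{equation}\label{eq:dual}
 F(1)=1,\qquad f_w\le0\quad(w\ge\delta n),\qquad
 \hat f_j\ge0\quad(0\le j\le n).
\end{equation}

Consider the annulus
\[
 \Omega=\{z:|z|<1,\ |z^*|<1\}.
\]
Its outer boundary is the unit circle $\Gamma$. Its inner boundary
$\Gamma^*=\{|z^*|=1\}$ is the circle with diameter $[-2/(q-2),0]$. Let $v$ be
the harmonic function on $\Omega$ with
\begin{equation}\label{eq:dirichlet}
 v=0\ \mbox{ on }\Gamma,\qquad v=\log|1-z|-c\ \mbox{ on }\Gamma^*.
\end{equation}
Let $v^*$ be the same function with $c^*$ in place of $c$.

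The variable $\zeta=(z+b)/(1+bz)$ maps $\Omega$ onto $b<|\zeta|<1$, and
$1-z=(1+b)(1-\zeta)/(1-b\zeta)$. Comparing Fourier series on $|\zeta|=b$
gives
\begin{equation}\label{eq:v}
 v=\kappa\log|\zeta|+\sum_{k\ge1}\frac{b^{2k}}{k(1+b^k)}
 \real(\zeta^k-\zeta^{-k}),\qquad
 \kappa=\frac{c-\log(1+b)}{\log(1/b)} .
\end{equation}
The series converges for $b^2<|\zeta|<b^{-2}$, so $v$ is harmonic near
$\ol\Omega$. A prime will denote differentiation along the real axis.
Definition (\ref{eq:c}) is equivalent to
\begin{equation}\label{eq:slope}
 v'(1)=\frac{1-b}{1+b}\Big(\kappa+2\sum_{k\ge1}\frac{b^{2k}}{1+b^k}\Big)=\delta .
\end{equation}

Write $z=re^{i\theta}=x+iy$. For a harmonic function $h$ with
$h(\bar z)=h(z)$, define
\[
 \D h=-\frac{\partial_\theta h}{y}=\partial_xh-\frac xy\,\partial_yh .
\]
This extends continuously to the real axis. It depends continuously on $h$ in
the $C^2$ topology.

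\begin{LL}\label{lem:v}
The following statements hold. They also hold with $(c,v)$ and $(c^*,v^*)$
interchanged.

1) $v(z^*)+\log|1+(q-1)z|=c^*+v^*(z)$.

2) $v\ge\max\{\log|z|,\ \log|1-z|-c\}$ on $\ol\Omega$, and $\partial_rv<p$
on $\Gamma$.

3) $c+v(r)\ge\log(1+2r)$ for $0\le r\le1$.

4) $\D v>0$ on $\ol\Omega\setminus\Gamma$. In particular, $v(r)$ is a
strictly convex function of $\log r$ for $0<r\le1$.

5) There is $\phi_0\in(0,\pi)$, with $\phi_0/\pi$ irrational, such that
\[
 \frac{pc}{\log q}<\partial_rv(e^{i\phi_0})<p .
\]
\end{LL}

{\em Proof:}
We use only $\log3<c<\log(q/3)$, so the interchange is justified.

1) Both sides are harmonic and have the same boundary values.

2) On $\Gamma^*$ we have $|1-z|\ge1$. We also have $|z/(1-z)|\le2/q$ there,
because $1/z^*=1+qz/(1-z)$. Hence
\[
 |z|^p/|1-z|\le(2/q)^p<3/q<e^{-c}\qquad(z\in\Gamma^*).
\]
The maximum principle gives $v>p\log|z|\ge\log|z|$ in $\Omega$, and Hopf's
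lemma gives $\partial_rv<p$ on $\Gamma$. The remaining inequality follows
from the first one for $v^*$, since by 1)
\begin{equation}\label{eq:sym}
 v(z)-\log|1-z|+c=v^*(z^*)-\log|z^*| .
\end{equation}

3) The linear function
\[
 e^{-c}+(1-e^{-c})z=q^{-1}(1+(q-1)z)+(e^{-c}-q^{-1})(1-z)
\]
has modulus at most $e^v$ on both boundary circles, and therefore on
$\ol\Omega$. Take $z=r$ and use $e^c>3$.

4) At a point $z\in\Gamma^*$, put $\tau=(\partial_rv^*)(z^*)<p$. Since $v^*$
vanishes on $\Gamma$, (\ref{eq:sym}) gives
$\nabla v=\tau\nabla\log|1-z|+(1-\tau)\nabla\log|1+(q-1)z|$ at $z$. Therefore
\[
 \D v=\frac{q-1-q\tau}{|1-z|^2}>0\qquad\mbox{on }\Gamma^* .
\]
The function $-\partial_\theta v$ is harmonic, and it vanishes on $\Gamma$ and
on the real axis. It is thus positive in the upper half of $\Omega$. Hopf's
lemma gives $\D v>0$ at the real points of $\Omega$ as well. Finally,
$(r\partial_r)^2v=-\partial_\theta^2v=r\,\D v$ on $(0,1)$.

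5) By (\ref{eq:v}), the mean of $\partial_rv$ over $\Gamma$ is $\kappa$. By
continuity and 2), it is enough to prove $\kappa>pc/\log q$. Put
$\ell=\log(1+b)\le b<1/7$. We have $q=(1+b)^2/b$, $c>1$ and
$b\log(1/b)\le1/e$. Hence
\begin{align*}
 \frac{\kappa\log q}{c}
 &=\Big(1+\frac{2\ell}{\log(1/b)}\Big)\Big(1-\frac\ell c\Big)
 >(1+2eb\ell)(1-\ell)\\
 &\ge1-\ell(1-2b)\ge1-\frac b{(1+b)^2}=p .
\end{align*}
This proves the lemma.
\eof

The next proof adapts the maximum principle argument used for the sphere
packing program in \cite{OAI}. For the binary program see \cite{Sal1,Sal2}.

\begin{PP}\label{prop:LP}
We have $\RLP(\delta,q)\ge1-c/\log q$.
\end{PP}

{\em Proof:}
Fix $\tilde c\in(c,\log(q/3))$, and let $\tilde v$ solve (\ref{eq:dirichlet})
with $\tilde c$ in place of $c$. Formula (\ref{eq:slope}) shows that
$\tilde v'(1)>\delta$. So we can fix $r\in(2/(q-2),1)$ with
$\tilde v(r)<\delta\log r$.

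Suppose that $F$ satisfies (\ref{eq:dual}) and $F(0)\le e^{-\tilde cn}$. Put
$\Sigma=\sum_w|f_w|\ge1$. Then $|F|\le\Sigma$ on $\Gamma$, while
(\ref{eq:inverse}) gives $|F(z)|\le|1-z|^nF(0)$ on $\Gamma^*$. Hence
$|F|\le\Sigma e^{n\tilde v}$ on $\Omega$. By Lemma~\ref{lem:v}, part 4), the
maximum of $\tilde v$ on $|z|=r$ is $\tilde v(r)$. Cauchy's estimate now gives
\[
 \sum_{w<\delta n}|f_w|\le n\Sigma\,e^{n(\tilde v(r)-\delta\log r)}=o(\Sigma).
\]
But the sum of all the $f_w$ is positive, and $f_w\le0$ for $w\ge\delta n$.
The left side is therefore at least $\Sigma/2$, a contradiction for large $n$.
Thus $\MLP(n)>q^ne^{-\tilde cn}$ for large $n$. Let $\tilde c$ decrease to $c$.
\eof

\section{Test polynomials and their application to distance distributions}
\label{sec:poly}

\subsection{Test polynomials}

We shall use large powers of fixed polynomials in (\ref{eq:pair}). The first
lemma is a standard saddle point estimate; compare De Angelis \cite{DA} and
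Bergweiler and Eremenko \cite{BE}. For a real polynomial $H$ and $\beta>0$,
consider the condition
\begin{equation}\label{eq:peak}
 H(r)>0,\qquad|H(re^{i\theta})|\le H(r)e^{-\beta r\theta^2}
 \quad(|\theta|\le\pi).
\end{equation}

\begin{LL}\label{lem:saddle}
Suppose that $H(1)=1$, and write $H^m=\sum_wh_{m,w}z^w$.

1) If (\ref{eq:peak}) holds at $r=1$, then it holds for all $r$ near $1$ with
a smaller $\beta$. The sum of the negative coefficients of $H^m$ is
exponentially small in $m$. For fixed $B$ and large $m$, we have
$h_{m,w}\ge1/m$ whenever $|w-mH'(1)|\le B$.

2) If (\ref{eq:peak}) holds for all $0\le r\le1$, then for large $m$,
\[
 h_{m,w}\ge\frac1m\inf_{0<r\le1}H(r)^mr^{-w}\qquad(0\le w\le mH'(1)).
\]
\end{LL}

{\em Proof:}
Put $\mu(r)=rH'(r)/H(r)$. For small $\theta$, uniformly in the ranges of $r$
under consideration,
\[
 \log\frac{H(re^{i\theta})}{H(r)}
 =i\mu(r)\theta-\tfrac12r\mu'(r)\theta^2+O(r|\theta|^3).
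\]
Thus (\ref{eq:peak}) forces $\mu'(r)\ge2\beta$. The first assertion of 1)
follows from this expansion and compactness. If $w=m\mu(r)$, then Cauchy's
formula on $|z|=r$ and the substitution $\theta=t/\sqrt{mr}$ give
\begin{equation}\label{eq:saddle}
 h_{m,w}=(1+o(1))\frac{H(r)^mr^{-w}}{\sqrt{2\pi mr\mu'(r)}}
 \qquad\mbox{uniformly as }mr\to\infty .
\end{equation}
Here (\ref{eq:peak}) provides an integrable majorant.

For 1), fix $r_-<1<r_+$ close to $1$. By (\ref{eq:saddle}), the coefficients
with $\mu(r_-)\le w/m\le\mu(r_+)$ are positive, and those within $B$ of
$m\mu(1)$ have order $m^{-1/2}$. All the others are exponentially small, by
Cauchy's estimate on $|z|=r_\pm$ and the strict convexity of $\log H(r)$ in
$\log r$.

For 2), we have $\mu(r)\asymp r$ on $[0,1]$. So (\ref{eq:saddle}) covers all
$w$ above some constant. For bounded $w$ we have
$h_{m,w}\sim H(0)^m(m\mu'(0))^w/w!$, whereas the choice $r=1/m$ shows that the
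infimum is $O(H(0)^mm^w)$.
\eof

Call a real polynomial $P$ of degree at most $L$ {\em admissible} if $P(1)=1$
and its transform $\hat P$ in degree $L$ has two properties for all
$0\le r\le1$: it satisfies (\ref{eq:peak}) with a fixed $\beta>0$, and
$\hat P(r)\ge(1+r)^L$.

For $a\in\mathbb R$ and an even real trigonometric polynomial $t$, let
$u=u_{a,t}$ be the harmonic function on $\Omega$ with
\begin{equation}\label{eq:u}
 u(e^{i\theta})=(1-\cos\theta)t(\theta),\qquad
 u(z)=a-1+\real z^*\quad(z\in\Gamma^*).
\end{equation}
The boundary data are real analytic, so $u$ is harmonic near $\ol\Omega$. Note
that $u(1)=0$ and $u(0)=a$.

\begin{LL}\label{lem:poly}
Given $u=u_{a,t}$, there is a neighborhood $\Omega'$ of $\ol\Omega$ with the
following property. For every sufficiently small $\ve>0$ there are polynomials
$P_L$ of degree at most $L$, admissible for large $L$, such that
\[
 L^{-1}\log|P_L|\longrightarrow v+\ve u\qquad(L\to\infty)
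\]
uniformly on $\Omega'$, together with the derivatives of order at most two.
\end{LL}

{\em Proof:}
Put $\Omega_s=\{|z|<e^s,\ |z^*|<e^s\}$ and
$v_0=\max\{\log|z|,\log|1-z|-c\}$. The first term of this maximum is strictly
larger near $\Gamma$, and the second is strictly larger near $\Gamma^*$. By
Lemma~\ref{lem:v}, part 2), and (\ref{eq:sym}), we can fix small
$s,\gamma>0$ such that $v\le v_0-2\gamma$ on $\partial\Omega_s$. We then fix
$0<s'<s$ such that $v\ge v_0-\gamma$ on $\Omega_{s'}$.

Write $v+\ve u=\kappa_\ve\log|\zeta|+\real h$, where $h$ is a Laurent series
in $\zeta$ with real coefficients that vanishes at $\zeta=1$. Put
\[
 \Phi=\zeta^{\lfloor\kappa_\ve L\rfloor}e^{Lh},\qquad
 \Pi(z)=z^{L+1}+\big(e^{-c}(1-z)\big)^{L+1}.
\]
Hermite's interpolation formula
\[
 P(z)=\frac1{2\pi i}\int_{\partial\Omega_s}
 \frac{\Pi(\xi)-\Pi(z)}{\xi-z}\,\frac{\Phi(\xi)}{\Pi(\xi)}\,d\xi
\]
defines a real polynomial of degree at most $L$. For $z\in\Omega_{s'}$ it
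satisfies
\[
 |\Phi(z)-P(z)|=\left|\frac{\Pi(z)}{2\pi}\int_{\partial\Omega_s}
 \frac{\Phi(\xi)\,d\xi}{\Pi(\xi)(\xi-z)}\right|
 \ll e^{L(v_0(z)-2\gamma+O(\ve))}.
\]
So $P/\Phi\to1$ uniformly on $\Omega_{s'}$ if $\ve$ is small. Take
$P_L=P/P(1)$ and $\Omega'=\Omega_{s'/2}$. The derivatives converge because the
functions are harmonic. Also $P_L>0$ on $[0,1]$, because $\Phi>0$ there.

It remains to prove admissibility. By Lemma~\ref{lem:v}, part 1),
\begin{equation}\label{eq:W}
 L^{-1}\log|\hat P_L(z)|\longrightarrow W(z):=c^*+v^*(z)+\ve u(z^*)
\end{equation}
in $C^2$ on $\Omega'$. Both sides vanish at $0$. Part 3) of that lemma
therefore gives, for large $L$,
\begin{equation}\label{eq:lower}
 L^{-1}\log\hat P_L(r)\ge\log(1+2r)-O(\ve r)\qquad(0\le r\le1).
\end{equation}
This implies $\hat P_L(r)\ge(1+r)^L$ for small $\ve$.

By part 4), we can fix a small $r_0>0$, independent of $\ve$, with
$\D v^*>0$ on $|z|\le r_0$. By (\ref{eq:u}), the operator $\D$ applied to
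$u(z^*)$ gives $1$ on $\Gamma$. Hence, for small $\ve$, we have $\D W>0$ on the
compact set $\ol\Omega\cup\{|z|\le r_0\}$. For large $L$, it follows that
$\D\log|\hat P_L|\ge1$ on this set. If $re^{i\theta}$ lies in the set and
$|\theta|\le\pi$, then so does the arc from $r$ to $re^{i\theta}$. Integration
along the arc gives
\[
 |\hat P_L(re^{i\theta})|\le\hat P_L(r)e^{-r(1-\cos\theta)} .
\]
Every other point $z$ of the unit disc lies inside $\Gamma^*$ and has
$r=|z|>r_0$. There the maximum principle for $\hat P_L(z)/(1-z)^L$ gives
\[
 |\hat P_L(z)|\le|1-z|^L\max_\Gamma|P_L|\le(1+r)^Le^{O(\ve L)}.
\]
By (\ref{eq:lower}), this is at most $\frac12\hat P_L(r)$ for small $\ve$ and
large $L$. Thus (\ref{eq:peak}) holds, and the lemma is proved.
\eof

\subsection{Bounds for the solutions of Delsarte's inequalities}

Call an increasing sequence of lengths {\em divisible} if each positive integer
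divides all but finitely many of its terms.

\begin{PP}\label{prop:envelope}
Let $n\to\infty$ through a divisible sequence. Uniformly over the solutions of
(\ref{eq:LP}), we have
\begin{align}
 g(w)&\le e^{-cn+o(n)}&&(1\le w\le n),\label{eq:g}\\
 \hat g(j)&\le e^{o(n)}\sup_{0<r\le1}r^je^{-nv^*(r)}&&(0\le j\le n).
 \label{eq:ghat}
\end{align}
\end{PP}

{\em Proof:}
Take $t=-1$ in (\ref{eq:u}). Increasing $a$ adds to $u$ a positive multiple of
$\log|\zeta|/\log b$, so we can fix $a$ with $u'(1)<0$. Let $\ve$ be small,
and let $P=P_L$ be given by Lemma~\ref{lem:poly} with $L$ large. Then $P$ is
admissible, it satisfies (\ref{eq:peak}) at $r=1$, and
\[
 0<P(0)<3^{-L},\qquad 0<\delta_1:=\frac{P'(1)}L<\delta,\qquad
 0<\tau:=\frac{\hat P'(1)}{L\hat P(1)}<1 .
\]
Here we used (\ref{eq:slope}), (\ref{eq:W}) and Lemma~\ref{lem:v}. In the three
steps below, implied constants may depend on $P$. Write $n=Lm$ and
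$E(j)=\inf_{0<r\le1}\hat P(r)^mr^{-j}$, so that $E(j)\le q^nP(0)^m$. Put
\[
 X=\max_{w\ge\delta n}g(w),\quad
 Y=P(0)^m\max_{j\ge\tau n}\hat g(j),\quad
 Z=q^{-n}\sum_{j<\tau n}E(j)\hat g(j).
\]

First we bound $X$. Let it be attained at $w_0$. Choose an integer
$0\le k\le m$ with $|L(m-k)+\delta_1Lk-w_0|\le L$, and take
$F=z^{L(m-k)}P^k$. Note that $f_0\ge0$. If $k$ exceeds a suitable constant,
Lemma~\ref{lem:saddle} shows that the left side of (\ref{eq:pair}) is at least
$X/(2k)$. By admissibility,
\[
 |\hat F(z)|=|1-z|^{L(m-k)}|\hat P(z)|^k\le\hat P(|z|)^m\qquad(|z|\le1),
\]
so $|\hat f_j|\le E(j)$. If $k$ is bounded, then so is $n-w_0$. In that case we
take $F=z^{w_0}$, for which $|\hat f_j|\ll E(j)$ in the same way. In both cases
\begin{equation}\label{eq:X}
 X\ll n(Z+nY).
\end{equation}

Next we bound $Y$. Fix $r\in(1,2)$ so close to $1$ that
$\max_{|z|=r}|P(z)|=P(r)$ and $1\le P(r)<r^{\delta L}$. For $0\le k\le m$ put
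\[
 F_k=\big(P(0)(1-z)^L\big)^{m-k}P^k,\qquad
 \hat F_k=q^nP(0)^m\,z^{L(m-k)}\big(\hat P/\hat P(1)\big)^k .
\]
On $|z|=r$ we have $|F_k|\le P(r)^m$. Since $g(w)=0$ for $0<w<\delta n$, the
left side of (\ref{eq:pair}) for $F_k$ is at most
\[
 T:=P(0)^m+n\big(P(r)r^{-\delta L}\big)^mX .
\]
Let $Y$ be attained at $j_0$, and choose $k$ with $|L(m-k)+\tau Lk-j_0|\le L$.
Suppose that $k$ exceeds a suitable constant. By Lemma~\ref{lem:saddle}, part
2), the negative coefficients of $\hat F_k$ all have index above $\tau n$. By
part 1), the right side of (\ref{eq:pair}) is then at least $Y/(2k)$. If $k$ is
bounded, we use instead
\[
 F=P(0)^m(1-z)^{j_0}(1+(q-1)z)^{n-j_0}.
\]
This polynomial is $O(1)$ on $|z|=r$, and its transform is $q^nP(0)^mz^{j_0}$.
In both cases $Y\ll nT$.

Finally, (\ref{eq:pair}) for $F_m=P^m$ and Lemma~\ref{lem:saddle}, part 2),
give $Z/m\le T+nY$. Thus $Z\ll n^3T$, and $X\ll n^4T$ by (\ref{eq:X}). The
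coefficient of $X$ in $T$ is exponentially small. Hence, for large $n$,
\[
 X+Y+Z\ll n^4P(0)^m .
\]

Now $P(0)^m=e^{-cn+O(\ve n)}$. Moreover, the bounds on $Y$ and $Z$ and
(\ref{eq:W}) give, for every $j$,
\[
 \hat g(j)\ll n^4\,\frac{\hat P(1)^m}{E(j)}
 \le n^4e^{O(\ve n)}\sup_{0<r\le1}r^je^{-nv^*(r)}.
\]
The constants in $O(\ve n)$ depend only on $u$, and $\ve$ is arbitrarily small.
This proves the proposition.
\eof

\section{An inequality beyond Delsarte's program}\label{sec:sum}

So far we have used only (\ref{eq:LP}). The next theorem uses the code itself.
It makes no assumption on the size or the minimum distance.

\begin{TT}\label{thm:sum}
Let $q\ge2$ and $0<\lambda<1$, and let $\phi_0/\pi$ be irrational. There are
$\gamma>0$, an integer $n_0$ and an open interval $\A\ni\phi_0$ such that, for
all $n\ge n_0$, all $\C\subseteq\Z_q^n$ and all $\phi\in\A$,
\[
 \Big|\sum_{x,y\in\C}e^{i\phi\dH(x,y)}\Big|
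 \le e^{-\gamma n}\sum_{x,y\in\C}
 (1-\lambda)^{\dH(x,y)}\big(1+(q-1)\lambda\big)^{n-\dH(x,y)} .
\]
\end{TT}

The proof starts by passing to sums of many codewords, a device familiar from
Bourgain's work on extractors \cite{Bou}. We then compare two such sums that
are close on a torus, at a scale chosen by the pigeonhole principle.

\medskip
{\em Proof:}
We may assume that $\C$ is nonempty. Let $x,y$ be independent and uniform in
$\C$, and put
\[
 B=\big|\E\,e^{i\phi\dH(x,y)}\big|,\qquad
 N=\E\prod_{k=1}^n\big(1-\lambda+\lambda q\,1_{x_k=y_k}\big).
\]
We must show that $B\le e^{-\gamma n}N$. Inner products of functions are taken
with respect to the uniform probability measure. Let $\mathcal T$ be the
$n$th tensor power of the self-adjoint operator that fixes constant functions
on $\Z_q$ and multiplies functions of mean zero by $\sqrt\lambda$. If
$\psi=q^n|\C|^{-1}1_\C$, then
\begin{equation}\label{eq:N}
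 N=\|\mathcal T\psi\|_2^2\ge1 .
\end{equation}
As $B\le1$, we may assume $N\le e^{\gamma n}$, and it is enough to prove
$B\le e^{-\gamma n}$.

We choose constants $K,s_0,S,m,\gamma$ in this order. They depend only on
$q,\lambda,\phi_0$. Let $K$ be an integer with $K^{\lambda/8}\ge12^qe$, and put
$\sigma_s=2\pi K^{-s}$. The positive integer $s_0$ is specified in Step~4, and
$S$ is an integer with $S\lambda/8>s_0q+3$.

\medskip
{\em Step 1: sums of codewords.}
Let $G=(\mathbb R/2\pi\Z)^{n(q-1)}$. We write its elements as $U=(U_{k,a})$
with $1\le k\le n$ and $1\le a<q$, and we set $U_{k,0}=0$. Put
\[
 e_U(x)=\exp\Big(i\sum_kU_{k,x_k}\Big),\qquad \Psi(U)=\E_x\,e_U(x),
\]
and define $\iota(y)_{k,a}=1_{y_k=a}-1_{y_k=0}$. Then $e^{-i\phi\dH(x,y)}$ is
$e_{\phi\iota(y)}(x)$ times a number of modulus one that depends only on $y$.
Let $\nu$ be the law of
\[
 U=\phi\sum_{l=1}^{2m}(-1)^l\iota(y^{(l)})\in G,
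\]
where the $y^{(l)}$ are independent and uniform in $\C$. Jensen's inequality
gives
\begin{equation}\label{eq:moment}
 B^{2m}\le\E_x\big|\E_y\,e^{-i\phi\dH(x,y)}\big|^{2m}=\E\,\omega(U)\Psi(U)
\end{equation}
for a function $\omega$ with $|\omega|\le1$.

We claim that $m$ and $\A$ can be chosen so that, if $\gamma\le1/m$ and $n$ is
large, then
\begin{equation}\label{eq:smallball}
 \nu(Q)\le e^{2n}K^{-S\lambda n/4}
 \quad\mbox{for every cube $Q\subset G$ of side }\sigma_S .
\end{equation}
Form a random set $J\subseteq\{1,\dots,n\}$ by including each index
independently with probability $\lambda$. Then $N=\E_J\,q^{|J|}\Pr(x_J=y_J)$.
So we can fix $J$ with $|J|\ge\lambda n/2$ and
$q^{|J|}\Pr(x_J=y_J)\le2e^{\gamma n}$. By Cauchy--Schwarz, an event determined
by $y^{(1)}_J,\dots,y^{(2m)}_J$ has probability at most $(2e^{\gamma n})^m$
times the square root of its probability for independent uniform words of
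$\Z_q^J$.

For such uniform words, the variables $U_{k,1}$ with $k\in J$ are independent.
When $\phi=\phi_0$, their $j$th Fourier coefficient is
$((q-2+2\cos j\phi_0)/q)^{2m}$. For $j\ne0$ this tends to $0$ as $m\to\infty$.
We can therefore fix $m$ so that each arc of length $2\sigma_S$ has probability
at most $3K^{-S}$. Let $\A=\{\phi:|\phi-\phi_0|<\sigma_S/(4m)\}$. For
$\phi\in\A$, each arc of length $\sigma_S$ then has probability at most
$3K^{-S}$. Thus $\nu(Q)\le(2e^{\gamma n})^m(3K^{-S})^{\lambda n/4}$, which
gives (\ref{eq:smallball}).

\medskip
{\em Step 2: choice of a scale.}
Partition $G$ into nested grids of half-open cubes of sides $\sigma_s$, for
$s_0\le s\le S$. Translate all the grids by one uniform random element of $G$,
independent of $U$. Let $Q_s(U)$ be the cube of side $\sigma_s$ containing $U$.
Call $s\in[s_0,S)$ {\em good} for $U$ if
\[
 \nu(Q_{s+1}(U))\le K^{-\lambda n/8}\,\nu(Q_s(U)).
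\]
There are at most $K^{s_0qn}$ cubes of side $\sigma_{s_0}$. Hence
$\nu(Q_{s_0}(U))\ge e^{-n}K^{-s_0qn}$ outside an event of probability at most
$e^{-n}$. If this bound holds and no $s$ is good, then
\[
 \nu(Q_S(U))\ge e^{-n}K^{-s_0qn-S\lambda n/8}.
\]
By the choice of $S$, this contradicts (\ref{eq:smallball}).

Let $\omega_s(U)$ equal $\omega(U)$ if $s$ is the least good index for $U$, and
$0$ otherwise. From (\ref{eq:moment}) we get
\begin{equation}\label{eq:scales}
 B^{2m}\le e^{-n}+\sum_{s_0\le s<S}\big|\E\,\omega_s(U)\Psi(U)\big|,
\end{equation}
where the expectation now includes the translation.

\medskip
{\em Step 3: two points in one cube.}
Fix $s$, and write $\sigma=\sigma_s$. Given the translation and $U$, draw $U'$
from $\nu$ conditioned on $Q_s(U)$. Let $V$ and $V'$ be the offsets of $U$ and
$U'$ from the center of this cube, and put $\Theta=V-V'$. Because the
translation is uniform, each of $V$ and $V'$ is uniform on
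$[-\sigma/2,\sigma/2)^{n(q-1)}$. They need not be independent. The
Cauchy--Schwarz inequality over $x$, the translation and the cube gives
\begin{equation}\label{eq:CS}
 \big|\E\,\omega_s(U)\Psi(U)\big|^2
 \le\E\,\omega_s(U)\ol{\omega_s(U')}\,\Psi(\Theta).
\end{equation}

Suppose that $\sum_{k,a}\Theta_{k,a}^2\le\sigma_{s+1}^2n$. Then the positions
of $Q_{s+1}(U)$ and $Q_{s+1}(U')$ in the grid differ by an integer vector of
$\ell^1$-norm at most $2n(q-1)$. The number of such vectors is at most
$(4\sum_{j\in\Z}2^{-|j|})^{n(q-1)}\le12^{qn}$. A subcube on which $s$ is good
has conditional probability at most $K^{-\lambda n/8}$. So these close pairs
contribute at most $12^{qn}K^{-\lambda n/8}\le e^{-n}$ to the right side of
(\ref{eq:CS}).

The remaining contribution has the form $I=\E\,\xi\,\Psi(\Theta)$. Here
$|\xi|\le1$, and $\xi=0$ unless $\sum_{k,a}\Theta_{k,a}^2>\sigma^2n/K^2$.

\medskip
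{\em Step 4: the remaining contribution.}
We require $\sigma_{s_0}\le1/2$. Implied constants in this step depend only on
$q$ and $\lambda$. For $a\in\Z_q$ write
\[
 e^{i\Theta_{k,a}}=\alpha_k(1+h_k(a)),
\]
where $h_k$ has mean zero. Then $h_k=i\tilde\Theta_k+O(\sigma^2)$, where
$\tilde\Theta_k$ is the function $a\mapsto\Theta_{k,a}$ minus its mean. Since
$\Theta_{k,0}=0$,
\[
 |\alpha_k|^2=\frac1{q^2}\sum_{a,a'}\cos(\Theta_{k,a}-\Theta_{k,a'})
 \le1-\frac1{2q^2}\sum_a\Theta_{k,a}^2 .
\]
Thus $\xi_1=\xi\prod_k\alpha_k$ satisfies
$|\xi_1|^2\le\exp(-\sigma^2n/(2q^2K^2))$. Since $\mathcal T$ is self-adjoint,
\[
 I=\Big\langle\E\,\xi_1\bigotimes_k\big(1+\lambda^{-1/2}h_k\big),\
 \mathcal T\psi\Big\rangle .
\]
Let a superscript $\circ$ denote an independent copy of all the random
variables. By Cauchy--Schwarz and (\ref{eq:N}),
\[
 |I|^2\le N\exp\Big(-\frac{\sigma^2n}{2q^2K^2}\Big)\,
 \E\prod_k\big|1+\lambda^{-1}\langle h_k,h_k^\circ\rangle\big| .
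\]
The inequality $|1+z|\le\exp(\real z+|z|^2/2)$ bounds the last product by
\[
 \exp\big(\Lambda(\Theta)+O(\sigma^3n)\big),\qquad
 \Lambda(\Theta)=\lambda^{-1}\sum_k
 \langle\tilde\Theta_k,\tilde\Theta_k^\circ\rangle .
\]
Fix $\Theta^\circ$. Then $\Lambda$ is a real linear form with coefficients
$O(\sigma)$. The coordinates of $V$ are independent, have mean zero and are
bounded by $\sigma$, and the same is true of $V'$. Hence
\[
 \E\,e^{\Lambda(V)-\Lambda(V')}
 \le\big(\E\,e^{2\Lambda(V)}\,\E\,e^{-2\Lambda(V')}\big)^{1/2}
 \le e^{O(\sigma^4n)} .
\]
We conclude that, for a constant $C_1=C_1(q,\lambda)$,
\[
 |I|^2\le\exp\Big(\gamma n-\frac{\sigma^2n}{2q^2K^2}+C_1\sigma^3n\Big).
\]

Choose $s_0$ so that also $C_1\sigma_{s_0}\le1/(4q^2K^2)$, and put
$\gamma_1=\sigma_S^2/(8q^2K^2)$. If $\gamma\le\min(\gamma_1,1/m)$, then
$|I|\le e^{-\gamma_1n/2}$. Now (\ref{eq:scales}) and (\ref{eq:CS}) give
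\[
 B^{2m}\le e^{-n}+S\big(e^{-n}+e^{-\gamma_1n/2}\big)^{1/2}.
\]
With $\gamma=\gamma_1/(10m)$, we obtain $B\le e^{-\gamma n}$ for large $n$.
This proves the theorem.
\eof

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

The second inequality of (\ref{eq:main}) is Proposition~\ref{prop:LP}. Suppose
that the first is false. Then there are codes $\C\subseteq\Z_q^n$, with
$n\to\infty$ and minimum distance at least $\delta n$, whose density is
\[
 \rho:=|\C|/q^n=e^{-cn+o(n)}.
\]
Here we pass to subcodes if necessary. After shortening in $o(n)$ coordinates,
we may assume that the lengths form a divisible sequence. By (\ref{eq:g}),
\begin{equation}\label{eq:flat}
 g(w)\le\rho\,e^{o(n)}\qquad(w\ge1).
\end{equation}
We shall find a polynomial for which the right side of (\ref{eq:pair}) is at
least $\rho/2$, while the left side is $o(\rho)$.

\medskip
{\em Step 1: shortened codes.}
Take $\phi_0$ from Lemma~\ref{lem:v}, part 5), and put
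$x_0=\partial_rv(e^{i\phi_0})$. Fix $h>0$ with
\[
 [x_0-3h,\ x_0+3h]\subset(pc/\log q,\ p).
\]
Let $\mathcal N$ be the set of integers $k$ with $|pk/n-x_0|\le3h$. These
satisfy $k\le n$, and $k/n$ exceeds $c/\log q$ by a fixed amount. So we can fix
$\lambda>0$ so small that $\rho^{-1}((1+(q-1)\lambda)/q)^k$ is exponentially
small in $n$, uniformly for $k\in\mathcal N$. Let $\gamma$ and $\A$ be given by
Theorem~\ref{thm:sum}. Shrink $\A$ so that its closure lies in $(0,\pi)$ and
$|\partial_rv(e^{i\theta})-x_0|<h/2$ on that closure. Write
$\pm\A=\A\cup(-\A)$.

Let $k\in\mathcal N$, and choose a set of $k$ coordinates. Split $\C$ according
to the symbols in the other $n-k$ coordinates, and apply Theorem~\ref{thm:sum}
to each part as a code of length $k$. Add these inequalities and average over
the set of coordinates. Two words at distance $w$ lie in the same part with
probability $\binom kw/\binom nw$. With $\pi_k(w)=\binom kwp^w(1-p)^{k-w}$, we
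obtain for $\theta\in\pm\A$
\[
 \Big|\sum_w\pi_k(w)g(w)e^{-iw\theta}\Big|
 \le e^{-\gamma k}\sum_w\pi_k(w)(1-\lambda)^w(1+(q-1)\lambda)^{k-w}g(w).
\]
The weights of $g(w)$ in the last sum add up to $1$. By (\ref{eq:flat}) and the
choice of $\lambda$, that sum is at most $\rho e^{o(n)}$. The term $w=0$ on the
left is $q^{-k}$, which is exponentially smaller than $\rho$.

Put $\chi(w)=p\sum_{k\in\mathcal N}\pi_k(w)$. The number $p\,\pi_k(w)$ is the
probability that the $(w+1)$st success occurs at trial $k+1$ in independent
trials with success probability $p$. Hence $0\le\chi\le1$. Summing the preceding
estimate over $k$, and using Chernoff's bound, we find a constant $\gamma_2>0$
such that for large $n$
\begin{align}
 \Big|\sum_{w\ge1}\chi(w)g(w)e^{-iw\theta}\Big|&\le\rho\,e^{-\gamma_2n}
 &&(\theta\in\pm\A),\label{eq:quiet}\\
 1-\chi(w)&\le e^{-\gamma_2n}&&(|w/n-x_0|\le2h).\label{eq:cutoff}
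\end{align}

\medskip
{\em Step 2: the test polynomial.}
Estimate (\ref{eq:quiet}) lets us use a polynomial which exceeds $1$ in modulus
on the arcs $\theta\in\pm\A$. We first choose $u=u_{-1,t}$ with
\begin{equation}\label{eq:uchoice}
 t\le-1\ \mbox{ outside }\pm\A,\qquad u(0)=-1,\qquad u'(1)<0 .
\end{equation}
Let $t_0\ge0$ be a nonzero even continuous function supported in $\pm\A$. Let
$u_0$ be harmonic in $\Omega$, with values $(1-\cos\theta)t_0(\theta)$ on
$\Gamma$ and $0$ on $\Gamma^*$. Hopf's lemma gives $u_0'(1)<0$. For $M>0$,
choose an even trigonometric polynomial $t$ with $Mt_0-2\le t\le Mt_0-1$. The
maximum principle gives $u\ge Mu_0+u_{-1,-2}$, with equality at $z=1$. Hence
$u'(1)\le Mu_0'(1)+u_{-1,-2}'(1)$, which is negative for large $M$.

Fix this $u$. Let $P=P_L$ be given by Lemma~\ref{lem:poly}, with $\ve$ small
and then $L$ large. Constants in $O(\ve)$ below do not depend on $\ve$ or $L$,
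and neither does $\gamma_2$. Write $n=Lm$ and $F=P^m$. By (\ref{eq:slope}) and
(\ref{eq:uchoice}),
\begin{equation}\label{eq:F}
 F(0)\le e^{-(c+\ve/2)n},\qquad
 \max_\Gamma|F|\le e^{O(\ve n)},\qquad P'(1)<\delta L .
\end{equation}
The function $\log|P(e^{i\theta})|$ is even and vanishes at $0$. So the $C^2$
convergence in Lemma~\ref{lem:poly} also gives
\begin{equation}\label{eq:below}
 |P(e^{i\theta})|<1\qquad(0<|\theta|\le\pi,\ \theta\notin\pm\A).
\end{equation}

\medskip
{\em Step 3: the right side of (\ref{eq:pair}).}
Put $\tau^*=(v^*)'(1)$. By (\ref{eq:W}) and Lemma~\ref{lem:saddle}, part 2),
there is a constant $C_2$, independent of $\ve$, such that $\hat f_j\ge0$ for
$j\le(\tau^*-C_2\ve)n$. For larger $j$ we use
$|\hat f_j|\le\hat F(1)=q^nF(0)$. For these $j$, (\ref{eq:ghat}) gives
\[
 \frac1n\log\hat g(j)\le o(1)+
 \sup_{0<r\le1}\big\{C_2\ve|\log r|-\big(v^*(r)-\tau^*\log r\big)\big\}.
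\]
Fix $r_1<1$ with $C_2|\log r_1|\le1/4$. For $r\ge r_1$, convexity shows that the
expression in braces is at most $\ve/4$. By strict convexity,
$(v^*(r)-\tau^*\log r)/|\log r|$ has a positive lower bound on $(0,r_1]$. So the
expression is negative on $(0,r_1]$ when $\ve$ is small. Since $\hat f_0=1$ and
$\hat g(0)=|\C|$, we get for large $n$
\begin{equation}\label{eq:right}
 q^{-n}\sum_j\hat f_j\hat g(j)
 \ge\rho-e^{-(c+\ve/4)n+o(n)}\ge\rho/2 .
\end{equation}

\medskip
{\em Step 4: the left side of (\ref{eq:pair}).}
The term $w=0$ is $F(0)=o(\rho)$, and the terms with $0<w<\delta n$ vanish. For
$w\ge\delta n$, split Cauchy's integral over $\Gamma$ as
\[
 f_w=f_w^{(1)}+f_w^{(2)},\qquad
 f_w^{(1)}=\frac1{2\pi}\int_{\pm\A}F(e^{i\theta})e^{-iw\theta}\,d\theta .
\]

Near $z=1$ we have $r\partial_r\log|P|<\delta L$, by (\ref{eq:F}). In the
integral for $f^{(2)}_w$, push a short arc around $1$ outward and keep its
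endpoints fixed. By (\ref{eq:below}), the resulting compact contour satisfies
$|z|\ge1$ and $|P(z)|<|z|^{\delta L}$ everywhere. Thus $f_w^{(2)}$ is
exponentially small in $n$, uniformly for $w\ge\delta n$. By (\ref{eq:flat}),
these terms contribute $o(\rho)$.

We next show that $f_w^{(1)}$ is uniformly exponentially small when
$|w/n-x_0|>2h$. There is $s_1>0$, independent of $\ve$, such that for small
$\ve$ and large $L$,
\[
 \big|L^{-1}r\partial_r\log|P(re^{i\theta})|-x_0\big|<h
 \qquad(|\log r|\le s_1,\ \pm\theta\in\ol\A).
\]
Move each of the two arcs to radius $e^{s_1}$ if $w/n>x_0$, and to radius
$e^{-s_1}$ otherwise. Join it to the old endpoints by radial segments. As we
move away from $\Gamma$ in this direction, $n^{-1}\log|F(z)z^{-w}|$ decreases by
at least $h$ per unit of $|\log r|$. On the radial segments it starts from a
negative constant, by (\ref{eq:below}). On the displaced arcs it is at most
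$O(\ve)-hs_1$, which is negative for small $\ve$. This proves the assertion.

For $|w/n-x_0|\le2h$, (\ref{eq:cutoff}) and (\ref{eq:F}) give
$|f_w^{(1)}|(1-\chi(w))\le e^{O(\ve n)-\gamma_2n}$. Together with
(\ref{eq:flat}), the two ranges give, for small $\ve$,
\[
 \sum_{w\ge\delta n}f_w^{(1)}(1-\chi(w))g(w)=o(\rho).
\]
Finally, by the definition of $f_w^{(1)}$ and (\ref{eq:quiet}),
\[
 \Big|\sum_{w\ge\delta n}f_w^{(1)}\chi(w)g(w)\Big|
 \le\rho\,e^{-\gamma_2n}\max_\Gamma|F|=o(\rho).
\]

Thus the left side of (\ref{eq:pair}) is $o(\rho)$. This contradicts
(\ref{eq:right}), and Theorem~\ref{thm:main} follows.
\eof

\section{Proofs of Theorem~\ref{thm:half} and Theorem~\ref{thm:gap}}
\label{sec:rest}

Since $q=(1+b)^2/b$, formula (\ref{eq:c}) gives
\[
 c(1/2,q)=\frac12\log q+
 \Big(\frac b{1-b}-2\sum_{k\ge1}\frac{b^{2k}}{1+b^k}\Big)\log\frac1b .
\]
The expression in parentheses is positive, because $2b^2/(1-b^2)<b/(1-b)$. If
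$q\ge16$, then $b\le7-\sqrt{48}<0.072$, and so
\[
 0<c(1/2,q)-\frac12\log q<\frac{b\log(1/b)}{1-b}<0.21<\log\frac43 .
\]
As $\frac12\log q\ge\log4$, condition (\ref{eq:range}) holds at $\delta=1/2$.
Theorem~\ref{thm:half} now follows from Theorem~\ref{thm:main}.
\eof

As $q\to\infty$, we have $b=q^{-1}+O(q^{-2})$. Hence
\[
 \log\frac1b=\log q-\frac2q+O(q^{-2}),\qquad
 \frac{1+b}{1-b}=1+\frac2q+O(q^{-2}),
\]
and the series in (\ref{eq:c}) is $O(q^{-2})$. Uniformly in $\delta\in(0,1)$,
it follows that
\[
 \frac{c(\delta,q)}{\log q}
 =\delta+\frac{2\delta}q+\frac{1-2\delta}{q\log q}+O(q^{-2}).
\]
For fixed $\delta$, condition (\ref{eq:range}) therefore holds when $q$ is
large. Substituting this expansion in (\ref{eq:main}) proves
Theorem~\ref{thm:gap}.
\eof

\begin{thebibliography}{99}
\small

\bibitem{Aal} M. Aaltonen, A new upper bound on nonbinary block codes,
{\em Discrete Math.} 83 (1990), 139--160.

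\bibitem{AG} O. Alrabiah and V. Guruswami, Binary code rate bounds via
classical--quantum channels, arXiv:2608.09347, 2026.

\bibitem{BHL} Y. Ben-Haim and S. Litsyn, A new upper bound on the rate of
non-binary codes, {\em Adv. Math. Commun.} 1 (2007), 83--92.

\bibitem{BE} W. Bergweiler and A. Eremenko, Distribution of zeros of
polynomials with positive coefficients, {\em Ann. Acad. Sci. Fenn. Math.} 40
(2015), 375--383.

\bibitem{Bou} J. Bourgain, More on the sum-product phenomenon in prime fields
and its applications, {\em Int. J. Number Theory} 1 (2005), 1--32.

\bibitem{DA} V. De Angelis, Asymptotic expansions and positivity of
coefficients for large powers of analytic functions,
{\em Int. J. Math. Math. Sci.} (2003), 1003--1025.

\bibitem{Delsarte} P. Delsarte, An algebraic approach to the association
schemes of coding theory, {\em Philips Res. Rep. Suppl.} 10 (1973).

\bibitem{GST} D. Gijswijt, A. Schrijver and H. Tanaka, New upper bounds for
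nonbinary codes based on the Terwilliger algebra and semidefinite programming,
{\em J. Combin. Theory Ser. A} 113 (2006), 1719--1731.

\bibitem{LL} T. Laihonen and S. Litsyn, On upper bounds for minimum distance
and covering radius of non-binary codes, {\em Des. Codes Cryptogr.} 14 (1998),
71--80.

\bibitem{Liang} X.-B. Liang, The $q$-ary Gilbert--Varshamov bound can be
improved for all but finitely many positive integers $q$, arXiv:2403.08727,
2024.

\bibitem{MRRW} R. J. McEliece, E. R. Rodemich, H. Rumsey and L. R. Welch, New
upper bounds on the rate of a code via the Delsarte--MacWilliams inequalities,
{\em IEEE Trans. Inform. Theory} 23 (1977), 157--166.

\bibitem{OAI} OpenAI, {\em Ten advances in mathematics and theoretical computer
science}, chapter on sphere packing, 2026.

\bibitem{Sal1} A. Salmon, The half-rate linear programming bound for binary
codes is $\frac12-\frac1\pi$, arXiv:2609.03736, 2026.

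\bibitem{Sal2} A. Salmon, The rate of the Delsarte bound for binary codes and
spheres, arXiv:2610.21263, 2026.

\bibitem{Sam} A. Samorodnitsky, On the optimum of Delsarte's linear program,
{\em J. Combin. Theory Ser. A} 96 (2001), 261--287.

\bibitem{TVZ} M. A. Tsfasman, S. G. Vl\u{a}du\c{t} and Th. Zink, Modular
curves, Shimura curves, and Goppa codes, better than Varshamov--Gilbert bound,
{\em Math. Nachr.} 109 (1982), 21--28.

\end{thebibliography}

\end{document}
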